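# Resource augmented bounded space bin packing against a bounded space optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line bounded space bin packing with bins of size $b$ when the offline optimum, whose bins have size 1, must also pack the list in the given order with at most $h$ active bins. For every $h$ and every non-integer $b>1$, we give an on-line algorithm with finitely many active bins that attains the best possible asymptotic competitive ratio, $1/\lfloor b\rfloor$, exactly. The algorithm never repacks, although the optimum may.

We then bound, for small $\varepsilon$, the number of active bins of size $1+\varepsilon$ needed for ratio 1. If the optimum does not repack, this number is $(1/\varepsilon)^{\Theta(h)}$ for $h$ between an absolute constant and $\varepsilon^{-1/2}$. For $h\ge1/\varepsilon$ it lies between $h2^{\Omega(1/\varepsilon)}$ and $h2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$. If the optimum may repack, $2^{\Omega(1/\sqrt\varepsilon)}$ active bins are needed already for $h=2$. The lower bounds hold even for on-line algorithms that repack.

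## 1 Introduction

**Problem definition.** A list $L$ of items with sizes in $(0,1]$ is to be packed into few bins of size $b\ge1$. An *on-line* algorithm places each item before it sees the next. A bin is *active* from the time it receives an item until it is closed, and a closed bin is never changed. A *bounded space* algorithm has at most a fixed number $k$ of active bins at any time. An algorithm with *repacking* may redistribute the items among its active bins.

Against an unrestricted optimal packing into unit bins, the best ratio of bounded space algorithms is a function $\rho(b)$, found by Csirik and Woeginger [7]. Epstein and Kleiman [8] attain it exactly with three active bins and repacking. However, the lists that force $\rho(b)$ are fixed in advance and consist of long runs of identical items. An *offline* algorithm with bounded space packs them just as badly. Thus $\rho(b)$ is the price of having little space, and it leaves open the price of not knowing the future.

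We give the optimum a space bound too, and ask the question of [8] again. What is the best ratio, and how many active bins are needed to attain it exactly?

**Performance evaluation.** Let $OPT_h(L)$ be the least number of unit bins used by an offline algorithm that packs $L$ in the given order, with at most $h$ active bins and no repacking. Let $OPT^r_h(L)\le OPT_h(L)$ be the corresponding number with repacking. The *asymptotic competitive ratio* (ACR) of an algorithm $A$ against $OPT_h$ is
$$\limsup_{m\to\infty}\ \sup\{A(L)/m : OPT_h(L)=m\},$$
and similarly for $OPT_h^r$. On-line algorithms are deterministic and know $h$ and $b$. Their running time is not restricted.

**Weighting functions.** Suppose that weights are assigned to items so that every feasible bin has weight at most $Y$. The *waste* of a bin is $Y$ minus its weight, and a bin with no waste is *tight*. Weighting functions usually serve to prove upper bounds. We use a large family of them to prove lower bounds, by forcing the algorithm to accumulate waste with respect to a member of the family that keeps changing.

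**Preliminaries.** Sums of sets are Minkowski sums, and $[v,v']$ denotes a line segment. We use the following theorem of Bárány and Grinberg [3].

**Lemma 1.** *Let $C_1,\dots,C_m$ be subsets of the unit ball of a norm on $\mathbb R^d$, each having $0$ in its convex hull. There are $x_r\in C_r$ such that $\|x_1+\dots+x_r\|\le 2d$ for all $r\le m$.*

For a finite set $V\subset\mathbb R^n$, define the zonotope $Z(V)=\sum_{\{v,v'\}\subseteq V}[v-v',v'-v]$. The next lemma is a form of a classical fact on Minkowski summands (see [14]).

**Lemma 2.** *If a nonempty set $Q$ is contained in a translate of $V$, there is a polytope $Z_Q$ with $Z(V)=\operatorname{conv}Q+Z_Q$.*

**Proof.** We may assume that $Q=\{v_1,\dots,v_m\}\subseteq V$ and $m\ge2$. Let $P_r$ be the convex hull of the sums of $r$ distinct points of $Q$. Then
$$\sum_{i<j}[v_i,v_j]=P_1+\dots+P_{m-1}.$$
Indeed, if a linear function takes the values $\lambda_1\ge\dots\ge\lambda_m$ on $Q$, its maximum on either side is $\sum_i(m-i)\lambda_i$. The lemma follows, since $P_1=\operatorname{conv}Q$ and $[v_i-v_j,v_j-v_i]=[v_i,v_j]+[-v_i,-v_j]$. □

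The following lemma lets an on-line algorithm stay close to many offline solutions at once, with an error that does not grow with time.

**Lemma 3.** *Let $V\subset\mathbb R^n$ be a finite set of $\ell_\infty$-diameter $\Delta$, and let $\mathcal C$ be a convex cone. Nonempty sets $Q_0=\{0\},Q_1,Q_2,\dots$ are revealed one at a time. Each is contained in a translate of $V$, and $Q_t\subseteq Q_{t-1}+\mathcal C$. Then points $q_0=0$ and $q_t\in q_{t-1}+\mathcal C$ can be chosen on-line so that $\|p-q_t\|_\infty\le|V|^2\Delta$ for all $p\in Q_t$.*

**Proof.** It suffices to maintain $Q_t-q_t\subseteq Z(V)$, which holds for $t=0$. Given $Q_t$, choose a polytope $P\subseteq\mathcal C$ with $Q_t\subseteq Q_{t-1}+P$. By the invariant, convexity and Lemma 2,
$$\operatorname{conv}Q_t-q_{t-1}\subseteq Z(V)+P=\operatorname{conv}Q_t+Z_{Q_t}+P.$$
Comparing the maxima of each linear function on the two sides gives $-q_{t-1}\in Z_{Q_t}+P$. (This is the cancellation law of [13].) Write $-q_{t-1}=z+a$ with $z\in Z_{Q_t}$ and $a\in P$, and put $q_t=q_{t-1}+a$. Then $Q_t-q_t=Q_t+z\subseteq Z(V)$. □

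**Previous work.** Against the unrestricted optimum and for $b=1$, Lee and Lee [12] determined the limiting ratio $1.691\ldots$ of bounded space algorithms. Galambos and Woeginger [10] attained it with repacking. The papers [7, 8] extend these results to all $b\ge1$, and [9] treats resource augmentation with unbounded space.

The closest work is that of Chrobak, Sgall and Woeginger [6], who use a bounded space optimum as the benchmark. For $k=h=2$, without augmentation or repacking, they prove an on-line lower bound of $4/3$ and study offline approximation. Giving the two sides different amounts of space goes back to the analysis of paging by Sleator and Tarjan [15]. We know of no earlier result on attaining ratio 1 against $OPT_h$ for $h\ge2$.

Our algorithm uses several standard tools: rounding into enlarged bins [11], a description of packings by bin levels [16], work functions [5], and slots reserved for future items (see, for example, [1]). Zonotopes occur as invariant sets in the balancing games of Bárány [2]; see also [4].

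**Our results and organization of the paper.** With repacking it is easy to *approach* ratio 1, even for $b=1$. Keep the items in $k>h$ bins for as long as they fit, and then close all of these bins. Each block of items closed in this way needs $k$ bins, so the optimum closes at least $k-h$ bins during the block. The ACR is therefore at most $k/(k-h)$.

We show that any positive augmentation allows ratio 1 to be *attained*, without repacking. The table gives the number of active bins of size $1+\varepsilon$ that this takes. Here $\varepsilon$ is sufficiently small, and $h_0$ and $\eta>0$ are absolute constants.

| Benchmark | Necessary, even with repacking | Sufficient, without repacking |
|---|---|---|
| $OPT_h$, $h_0\le h\le\eta/\varepsilon$ | $(1/(\varepsilon h))^{\Omega(h)}$ | $(1/\varepsilon)^{O(h)}$ |
| $OPT_h$ or $OPT^r_h$, $h\ge\eta/\varepsilon$ | $h2^{\Omega(1/\varepsilon)}$ | $h2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ |
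| $OPT^r_h$, $2\le h\le1/\varepsilon$ | $2^{\Omega(\sqrt{h/\varepsilon})}$ | $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ |

For fixed $h\ge2$, polynomially many bins thus suffice if the optimum cannot repack, and they do not suffice if it can. For $b=1$, no finite number suffices against $OPT_{h_0}$ or $OPT_2^r$.

We do not close the gap in the last row for arbitrary sizes. We do close it when the sizes are multiples of $1/B$ and $b=1$. For large $B$ and $2\le h\le B$, the answer is then $2^{\Theta(\sqrt{hB})}$.

Section 2 defines the algorithm, Section 3 proves its correctness, and Section 4 determines its ratio. Section 5 contains the lower bounds.

## 2 The algorithm TRACK

**Classification of the items.** Let $0<\varepsilon\le1/2$ and $u=\lceil4/\varepsilon\rceil$. We measure sizes in units of $u^{-3}$. An offline bin holds $u^3$ units, and an on-line bin holds at least $B=u^3+4u^2$ units.

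An item of size $x>u$ has *type* $i\ge1$ if $u(1+1/u)^{i-1}<x\le u(1+1/u)^i$. Its rounded size is
$$s_i=\lceil u(1+1/u)^i\rceil\le(1+2/u)x.$$

Items of size at most $u$ are *tiny*. A tiny item belongs to *container* $r$ if the total size of the earlier tiny items lies in $[(r-1)u^2,ru^2)$. A container has type 0 and rounded size $s_0=u^2+u$, which bounds its contents. It arrives together with its first item.

Containers and non-tiny items are called *pieces*. The number of types is $d=O(u\log u)$.

**Operations and plans.** Pieces are placed into previously reserved *slots*. A bin in which further slots may be reserved is *live*, and it has a *level* in $\{0,\dots,B\}$. We count live bins of level $\ell$ by a unit vector $e_\ell$, and free slots of type $i$ by a unit vector $e'_i$, in $\mathbb Z^{B+1+d}$. There are four kinds of operations.

| Operation | Meaning | Effect |
|---|---|---|
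| open$(\ell)$ | declare a new bin live, with level $\ell$ | $e_\ell$ |
| reserve$(\ell,i)$, for $\ell+s_i\le B$ | create a slot of type $i$ in a live bin of level $\ell$ | $e_{\ell+s_i}-e_\ell+e'_i$ |
| retire$(\ell)$ | a bin of level $\ell$ ceases to be live | $-e_\ell$ |
| cancel$(i)$ | delete a free slot of type $i$ | $-e'_i$ |

Opening has cost 1 and the other operations have cost 0. There are at most $(B+2)(d+2)$ operations. Let $\mathcal C$ be the cone generated by their vectors (effect, cost).

The algorithm has two parameters: a batch size $g\ge1$ and a finite set $\Sigma\subset\mathbb Z^{B+1+d}$ containing 0. Let $H\ge1$ be an integer bounding the $\ell_1$-norms in $\Sigma$.

A *round* takes place when the first, $(g+1)$-st, $(2g+1)$-st, … piece of some type arrives. If the first $t$ rounds have types $i_1,\dots,i_t$, let $F_t=e'_{i_1}+\dots+e'_{i_t}$.

A *plan* assigns a multiset of operations to each round. Its *state* after round $t$ is its total effect so far minus $F_t$, and every state must belong to $\Sigma$. Plans are formal objects, so states may have negative entries. Let $\omega_t(\sigma)$ be the least cost of a plan for $t$ rounds that ends in $\sigma$. Put $Q_0=\{0\}$ and
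$$Q_t=\{(\sigma+F_t,\ \omega_t(\sigma)):\sigma\in\Sigma\},\qquad V=\Sigma\times\{0,\dots,2H\},$$
$$E=2H|V|^2+(B+2)(d+2),\qquad W=E+H.$$

**The algorithm.** TRACK starts with $gW$ live bins of each level and $gW$ free slots of each type, each of these slots in a separate bin. It keeps a real counter $\lambda_o$, initially 0, for each operation $o$. A tiny item whose container has already arrived joins that container. When a piece arrives, TRACK proceeds as follows.

1. If the piece does not start a round, go to Step 4. Otherwise let $t$ be the number of the round.
2. Obtain $q_t$ from Lemma 3. Write $q_t-q_{t-1}$ as a nonnegative combination of the vectors of the operations, and add the coefficients to the counters.
3. Perform each operation $o$ until it has been performed $g\lfloor\lambda_o\rfloor$ times in total. Do the openings first, then the reservations by increasing $\ell$, and then the rest.
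4. Put the piece into a free slot of its type.

A bin is closed as soon as it is not live, has no free slot, and does not hold the most recent container.

## 3 Proof of correctness

**Lemma 4.** *The sets $Q_t$ satisfy the hypotheses of Lemma 3, with $\Delta\le2H$.*

**Proof.** Each of $\pm e_\ell$ and $\pm e'_i$ is the effect of operations of total cost at most 1. For $e'_i$, use open$(0)$, reserve$(0,i)$ and retire$(s_i)$. Hence $\omega_t$ is finite.

Adding operations to the last round of a plan gives $\omega_t(\sigma')\le\omega_t(\sigma)+\|\sigma'-\sigma\|_1$. The values of $\omega_t$ are therefore integers within $2H$ of each other, and $Q_t$ lies in a translate of $V$.

Deleting the last round of a cheapest plan leaves a cheapest plan for the preceding state. Thus $Q_t\subseteq Q_{t-1}+\mathcal C$. □

**Theorem 5.** *All steps of TRACK can be carried out, and it has at most*
$$k=g(2W+1)(B+1+d)+1=g\,(BdH|\Sigma|)^{O(1)}$$
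*active bins. If $L$ has a plan of cost $\omega$, then $\mathrm{TRACK}(L)\le g\omega+k$.*

**Proof.** The vector of an operation has entries in $\{-1,0,1\}$. By Lemmas 3 and 4, the combination of these vectors with coefficients $\lfloor\lambda_o\rfloor$ is within $\ell_\infty$-distance $E$ of every point of $Q_t$. Its effect is therefore $F_t+z$ with $\|z\|_\infty\le W$, and its cost is at most $\min_\sigma\omega_t(\sigma)+E$.

Suppose that round $t$ is the most recent one, and that $a_i$ pieces of type $i$ have been placed. There are $g(W+z_\ell)$ live bins of level $\ell$. The number of free slots of type $i$ is
$$g(W+z_i)+(gF_{t,i}-a_i).$$
The last term lies in $[0,g]$, and it is positive when a piece of type $i$ is about to be placed. Hence all counts lie in $[0,g(2W+1)]$, and Step 4 finds a slot.

During Step 3, each count first only increases and then only decreases. It is nonnegative at both ends, so every operation is possible. The slots of a bin have total size at most $B$, so the packing is feasible.

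The bounds on the counts give the bound on active bins. The number of bins used is at most $gW(B+1+d)+g(\omega+E)\le g\omega+k$. □

## 4 The asymptotic competitive ratio of TRACK

It remains to turn an offline packing into a plan with few possible states. Fix an offline packing with $h$ active bins, with or without repacking, and number its bins in the order of closing. Let $v_n$ be the total size of the tiny items in the first $n$ bins.

The *pattern* $c_n\in\mathbb Z^d$ counts the non-tiny items of bin $n$ by type. Its entry for type 0 is $\lfloor v_n/u^2\rfloor-\lfloor v_{n-1}/u^2\rfloor$.

**Lemma 6.** *(i) Each pattern has total rounded size at most $B$, and entries at most $u^2$.*

*(ii) Suppose that $n$ bins have been closed, and that $a\in\mathbb Z^d$ counts the pieces in the part of the list packed so far. Then all entries of $a-(c_1+\dots+c_n)$ lie in $[0,hu^2]$.*

**Proof.** (i) If the tiny items of the bin have total size $v$, the rounded size is at most
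$$(u^3-v)(1+2/u)+(v/u^2+1)(u^2+u)\le u^3+3u^2+u\le B.$$
The pattern has fewer than $u^2$ non-tiny items and at most $u+1$ containers.

(ii) For a positive type, the entry counts items of size above $u$ in $h$ bins. If the tiny items so far have total size $v$, then $\lfloor v/u^2\rfloor\le a_0\le\lceil v/u^2\rceil$ and $0\le v-v_n\le hu^3$. So the entry for type 0 lies in $[0,hu+2]$. □

**Theorem 7.** *Let $h\ge1$ and $0<\varepsilon\le1/2$. For suitable parameters, TRACK has at most $k$ active bins, does not repack, and satisfies the following on every list.*

*(i) With $b=1+\varepsilon$ and $k=(1/\varepsilon)^{O(h)}$, it uses at most $OPT_h(L)+k$ bins.*

*(ii) With $b=1+\varepsilon$ and $k=h2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, it uses at most $OPT^r_h(L)+k$ bins.*

*(iii) If all sizes are multiples of $1/B$ for a given integer $B\ge2$, then with $b=1$ and $k=2^{O(\sqrt{hB})}$, it uses at most $OPT^r_h(L)+k$ bins.*

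**Proof.** We follow an optimal offline packing and record operations. Each round receives the operations recorded since the previous round, up to and including the placement of the item that starts it. Operations after the last round are dropped. In each case we then apply Theorem 5.

(i) Let $g=1$. Record open$(0)$ when a bin is opened, and a reservation in that bin whenever it receives a non-tiny item. When it is closed, reserve the containers of its pattern and retire it. By Lemma 6(i), no level exceeds $B$.

Every state has at most $h$ live bins and entry 0 for each positive type. By Lemma 6(ii), its entry for type 0 lies in $[-hu^2,0]$. Let $\Sigma$ consist of all such vectors. Then $|\Sigma|\le(B+2)^h(hu^2+1)=u^{O(h)}$, we can take $H=h+hu^2$, and the plan costs at most $OPT_h(L)$.

(ii) Let $g=h$. Divide the patterns into consecutive groups of $h$, ignoring an incomplete last group. Let $\bar c_r$ be the average of group $r$. Apply Lemma 1 to the differences between the patterns of each group and their average. This gives a pattern $\hat c_r$ in each group such that all partial sums of $\hat c_r-\bar c_r$ have $\ell_\infty$-norm at most $2du^2$.

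When the last bin of group $r$ is closed, record the opening of a bin, the reservation of the slots of $\hat c_r$, and its retirement. With the notation of Lemma 6(ii), a state has no live bins, and its type entries form the vector
$$\sum_{r\le n/h}\hat c_r-\lceil a/h\rceil.$$
Its $\ell_\infty$-norm is at most $2du^2+u^2+u^2+1$. The four terms come from the choice of the $\hat c_r$, the incomplete group, Lemma 6(ii), and the rounding.

Let $\Sigma$ be the set of integer points of this $d$-dimensional box. Then $|\Sigma|=u^{O(d)}=2^{O(u\log^2u)}$ and $H=u^{O(1)}$. The plan costs at most $OPT^r_h(L)/h$.

(iii) Use the types $1,\dots,B$ with $s_i=i$ in units of $1/B$, without rounding or containers, and let $g=1$. When an offline bin is closed, record its opening, its reservations and its retirement. A state is then the negative of the vector of items in the active offline bins.

Let $\Sigma$ correspond to all multisets of total size at most $H=hB$. An integer $m$ has at most $e^{\pi\sqrt{2m/3}}$ partitions, so $|\Sigma|=2^{O(\sqrt{hB})}$. □

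**Corollary 8.** *For every $h$ and every non-integer $b>1$, the best ACR against either benchmark is $1/\lfloor b\rfloor$. It is attained with finitely many active bins and no repacking.*

**Proof.** Items of size 1 give the lower bound. For the upper bound, divide each bin into $\lfloor b\rfloor$ compartments of size $b/\lfloor b\rfloor>1$. Hand them out in order as the bins of the algorithm of Theorem 7(ii). At most $k+1$ bins are active. □

## 5 Lower bounds on the number of active bins

We construct lists that have two offline packings, both tight for a weighting function $w_j$. The packings leave different items waiting, and the algorithm cannot tell which of them the input will complete. One of the two completions increases a potential at $w_{j-1}$ or at $w_{j+1}$. A counter with $O(D)$ digits in base $M$ makes this possible for $M^D$ values of $j$.

**Theorem 9.** *Let $D,g\ge1$ and $M\ge2$ be integers. Put $\Gamma=17(14M)^7$ and $S=135\Gamma D$, and let $B\ge8S$ be an integer. Let $A$ be an on-line algorithm, possibly with repacking, that has $k\le gM^D/(20B)$ active bins of size $b\in[1,1+1/B)$. On lists whose sizes are multiples of $1/B$, its ACR exceeds 1*

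*(i) against both benchmarks, if $h\ge25Dg$;*

*(ii) against $OPT^r_h$, if $(h-1)\lfloor B/(2S)\rfloor\ge25Dg$.*

**Proof.** We measure sizes in units of $1/B$, so that on-line and offline bins both hold $B$ units. Let $N=M^D$. The index $j$ ranges over $0,\dots,N-1$.

**Tokens and rules.** We use the following formal *tokens*, where $0\le a\le M$. Each has a *position* $i$ and a value $v_j$:
$$v_j(x_{i,a})=jaM^i\quad(0\le i<2D),\qquad v_j(c_{i,a})=aM^i\quad(0\le i<3D),$$
$$v_j(p_i)=M^i\lfloor j/M^i\rfloor\quad(0\le i<D).$$
We write $p_D$ for $c_{D,0}$. The *rules* are the following formal equations, where $z\in\{x,c\}$ and all tokens mentioned must exist:

- (R1) $z_{i,a}+z_{i,1}=z_{i,a+1}+z_{i,0}$, for $1\le a<M$.
- (R2) $z_{i,M}+z_{i+1,0}=z_{i+1,1}+z_{i,0}$.
- (R3) $p_i+c_{i+1,0}=p_{i+1}+c_{i,a}$, for $i<D$ and $0\le a<M$.
- (R4) $x_{0,1}+c_{0,0}=p_0+x_{0,0}$.

A rule is *valid for $j$* if its two sides have the same value. Rule (R3) is valid exactly when $a$ is digit $i$ of $j$ in base $M$. The other rules are always valid.

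For each rule $z_1+z_2=z_3+z_4$, add an *auxiliary* token $f$ at the smallest position occurring in the rule, with $v_j(f)=v_j(z_1)+v_j(z_2)$. The *triples* of the rule are $(f,z_1,z_2)$ and $(f,z_3,z_4)$. Let $\pi(z)$ denote the position of a token $z$. The positions within a triple differ by at most 1.

**The items.** Each position has at most $5M+4\le7M$ tokens. We can therefore use colors $1,\dots,\chi$, where $\chi=14M$, so that distinct tokens at equal or adjacent positions have different colors. A token $z$ of color $\kappa$ gets the code
$$\gamma(z)=\kappa+4\chi^2\kappa^2+16\chi^4\kappa^3<\Gamma.$$
A sum of three codes determines the first three power sums of the colors, and hence the multiset of colors.

Each token $z$ gives two *small items*. The item $z^-$ has size $S+5(3\Gamma\pi(z)+\gamma(z))$. The item $z^+$ is larger by 2 if $z$ is auxiliary, and by 1 otherwise. Call this increment the *offset*; the offset of $z^-$ is 0. All small sizes are distinct and lie in $[S,4S/3)$.

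There are two kinds of *large items*, all of size greater than $B/2$.

- The *complement* of a small item fills a bin exactly together with that item.
- The *host* of a triple $(f,z,z')$ fills a bin exactly together with either of its two *fillings*, $\{f^+,z^-,z'^-\}$ and $\{f^-,z^+,z'^+\}$.

**The weights.** Let $s(\cdot)$ denote size, and let $\Lambda$ be sufficiently large. Define
$$w_j(z^-)=\Lambda^2s(z^-)-\Lambda\pi(z)^2,\qquad w_j(z^+)=\Lambda^2s(z^+)-\Lambda\pi(z)^2+v_j(z).$$
Let $Y>0$ bound the weight of every bin of small items, for all $j$. A large item of size $B-G$ has weight $Y$ minus the largest weight of a multiset of small items of total size at most $G$. Every feasible bin then has weight at most $Y$.

**Claim 1.** *(a) A small item and its complement form a tight bin for every $j$.*

*(b) If a rule is valid for $j$, each of its two hosts forms a tight bin for $j$ with either of its fillings.*

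*(c) As a function of $j$, the weight of each item is either affine with slope at most $N^2$ in absolute value, or confined to an interval of length $N$. It is affine for the small items of the tokens $x_{i,a}$ and $c_{i,a}$.*

**Proof.** For large $\Lambda$, a heaviest multiset in the definition of the weight of a large item has size exactly $G$, and subject to this it minimizes $\sum\pi^2$. For a complement, the only such multiset is the small item itself. This proves (a).

For a host, the range of the small sizes forces exactly three items. Their offsets sum to a number in $[0,6]$ that is 2 modulo 5, and hence to 2. Their positions and their codes therefore have the same sums as in the triple of the host, so their colors are those of the triple.

Three integers with a given sum minimize the sum of squares only when they differ by at most 1. Thus the multiset of positions is that of the triple, and the colors then identify the tokens. Offset sum 2 leaves only the two fillings.

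The weight of the host is consequently a constant minus $\max\{v_j(f),v_j(z)+v_j(z')\}$, and (b) follows. For (c), the tokens $p_i$ and both sides of (R3) have values in $[0,N)$. All other values are affine, with slopes in $[0,N^2]$, and the other rules are always valid. □

**Two packings of one list.** Consider formal integer combinations of tokens. A *move for $j$* adds $\pm(f-z-z')$, where $(f,z,z')$ is a triple of a rule valid for $j$. Two moves add or subtract the difference between the sides of such a rule.

Put $\hat x_{i,a}=x_{i,a}-x_{i,0}$, $\hat c_{i,a}=c_{i,a}-c_{i,0}$ and $\hat p_i=p_i-c_{i,0}$. The rules become
$$\hat z_{i,a}+\hat z_{i,1}=\hat z_{i,a+1},\qquad \hat z_{i,M}=\hat z_{i+1,1},\qquad \hat p_i=\hat p_{i+1}+\hat c_{i,a},\qquad \hat x_{0,1}=\hat p_0.$$
For a nonnegative integer $m$ with base $M$ digits $m_i$, let $X(m)=\sum_i\hat x_{i,m_i}$ if $m<N^2$, and $C(m)=\sum_i\hat c_{i,m_i}$ if $m<N^3$. Put $n=N^2-1$.

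**Claim 2.** *A sequence of moves for $j$ leads from $0$ to $X(n)-C(nj)$ through vectors of $\ell_1$-norm at most $16D+3$.*

**Proof.** Rules (R1) and (R2) perform addition with carry. They turn $X(m)+\hat x_{0,1}$ into $X(m+1)$, and likewise for $C$, without increasing the number of hatted terms. Rules (R4) and (R3) turn $\hat x_{0,1}$ into $C(j)$, one digit at a time. Each conversion may be reversed or negated.

For $0\le m<n$, they give
$$X(m)-C(mj)\ \longrightarrow\ X(m+1)-\hat x_{0,1}-C(mj)\ \longrightarrow\ X(m+1)-C(j)-C(mj).$$
Now apply, $j$ times and with a negative sign, the conversion
$$C(r)+C(r')\ \longrightarrow\ C(r-1)+\hat c_{0,1}+C(r')\ \longrightarrow\ C(r-1)+C(r'+1),$$
starting from $r=j$ and $r'=mj$. This reaches $X(m+1)-C((m+1)j)$.

Between applications of rules there are at most $6D+2\le8D$ hatted terms, each of norm at most 2. The vector between the two moves of one application has norm larger by at most 3. □

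We now turn this sequence into a list $L_j$ with two partial offline packings. Each packing closes one bin whenever a large item arrives. Let $R$ and $R'$ be their multisets of *waiting* items, that is, the items not yet in closed bins. When the sequence is at a vector $\xi$, we maintain that $R$ and $R'$ have no size in common and that
$$R-R'=\sum_z\xi(z)(z^+-z^-).\tag{1}$$
In particular, $|R|=|R'|=\|\xi\|_1$.

For the move $+(f-z-z')$, present the six items of the two fillings and then the host. The first packing closes the host with $\{f^-,z^+,z'^+\}$, and the second closes it with the other filling. For the opposite move, exchange their roles. Then, while some size is waiting in both packings, present its complement and let both close the resulting pair. This preserves the invariant.

At most $16D+9\le25D$ items wait in either packing at any time. By Claim 1, all closed bins are tight for $j$. Finally, repeat every item $g$ times in succession, and run $g$ copies of each packing in parallel. This defines $L_j$.

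At the end of $L_j$, only items of the tokens $x_{i,a}$ and $c_{i,a}$ are waiting. Hence $w_i(R)$ and $w_i(R')$ are affine in $i$, with slopes that we denote by $\beta$ and $\beta'$. Since $v_i(X(n)-C(nj))=n(i-j)$, equation (1) gives
$$\beta-\beta'=gn.\tag{2}$$

A *phase* consists of some $L_j$, followed by the complements of all items of $R$, or of all items of $R'$. The corresponding packing then has no waiting items.

This packing respects the space bound. In case (i), put each small item directly into the bin in which it will be closed. Every active bin contains a waiting item, so $25Dg$ active bins suffice. In case (ii), store the waiting items in $h-1$ bins, and use one more bin to assemble each large item with its partners. So on a sequence of phases with $m$ large items, the benchmark lies between $m$ and $m+h$.

**The choice of the phases.** Let $\Phi_i$ be the total $w_i$-waste of the bins closed by $A$, minus that of the bins closed by the offline packing. Suppose that they have closed $\alpha$ and $m$ bins respectively, and let $U$ be the contents of the active bins of $A$. Then
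$$\Phi_i=Y(\alpha-m)+w_i(U)-w_i(R),\qquad |U|\le kB\le gN/20.\tag{3}$$
The value $\Phi_i$ does not decrease as long as the offline packing closes only bins that are tight for $i$.

Let $J=\lfloor(N-1)/2\rfloor$ and $P_i=gN^2(i-J)^2/8$. If $N\le10$, the theorem is not needed in what follows, but we include this case at the end of the proof. For now assume $N>10$, so that $J>0.4N$. Between phases, define
$$\Psi=\max_{0\le i\le2J}(\Phi_i-P_i).$$
Initially $\Psi=0$.

**Claim 3.** *After any sequence of phases, some further phase increases $\Psi$ by at least $gN^2/8$.*

**Proof.** Between phases $R$ is empty. For $i\in\{0,2J\}$, Claim 1(c) and (3) give
$$\Phi_i-\Phi_J\le\frac{gN}{20}N^2J<\frac{gN^2J^2}{8}=P_i-P_J.$$
So the maximum is attained at some $j$ with $0<j<2J$. Present $L_j$, and let $\Phi$ and $\Phi'$ be the resulting values for the two packings. Both $\Phi_j$ and $\Phi'_j$ are at least $\Psi+P_j$.

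The multiset $U$ is the same for both packings. By (2), (3) and Claim 1(c),
$$(\Phi_{j-1}-\Phi_j)+(\Phi'_{j+1}-\Phi'_j)=gn+(w_{j-1}-2w_j+w_{j+1})(U)\ge gn-2N|U|\ge gN^2/2.$$
Since $P_{j-1}-2P_j+P_{j+1}=gN^2/4$, it follows that
$$(\Phi_{j-1}-P_{j-1})+(\Phi'_{j+1}-P_{j+1})\ge2\Psi+gN^2/4.$$
Complete the packing whose term is larger. Its remaining bins are tight for every index, so this term does not decrease. □

After $T$ phases, $\Psi\ge TgN^2/8$. Also $\Psi\le Y(\alpha-m+k)$ by (3), because each active bin has weight at most $Y$. Hence $\alpha-m$ grows at least linearly in $T$. There are finitely many possible phases, so $m=\Theta(T)$, and the ACR exceeds 1.

Finally, suppose that $N\le10$. Then $k\le g/(2B)$, so $A$ holds at most $g/2$ items in its active bins. Repeatedly present $g$ items of size 2 followed by $g$ items of size $B-2$. The offline packing pairs them, within the space bound of either case. In every repetition, $A$ has closed at least $g/2$ of the new small items before the new large items arrive. At most $k$ of these share a bin with a large item, and $g/2-k>0$. So in every repetition $A$ closes a bin without a large item, and again its ACR exceeds 1. □

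**Theorem 10.** *There are absolute constants $h_0$, $\eta>0$ and $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose that an on-line algorithm, possibly with repacking, has $k$ active bins of size $b\in[1,1+\varepsilon]$ and ACR 1.*

*(i) Against either benchmark with $h_0\le h\le\eta/\varepsilon$, we have $k\ge(1/(\varepsilon h))^{\Omega(h)}$.*

*(ii) Against either benchmark with $h\ge\eta/\varepsilon$, we have $k\ge h2^{\Omega(1/\varepsilon)}$.*

*(iii) Against $OPT_h^r$ with $2\le h\le1/\varepsilon$, we have $k\ge2^{\Omega(\sqrt{h/\varepsilon})}$. This holds even if all sizes are multiples of $1/B$, where $B=\lceil1/\varepsilon\rceil-1$.*

**Proof.** We apply Theorem 9 with $B<1/\varepsilon$. Recall that $S=\Theta(DM^7)$.

(i) Take $g=1$, $D=\lfloor h/25\rfloor$ and $B=8S$, with the largest $M$ for which $B<1/\varepsilon$. For small $\eta$, we have $M\ge2$ and $M=\Theta((\varepsilon h)^{-1/7})$. Then $k=\Omega(M^{D-7}/D)$, which gives $k\ge M^{D/2}$ when $h_0$ is large.

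(ii) Take $M=2$ and $B=8S$, with the largest $D$ for which $B<1/\varepsilon$ and $25D\le\eta/\varepsilon$. Then $D=\Theta(1/\varepsilon)$. With $g=\lfloor h/(25D)\rfloor$, we get $k=\Omega(h2^D/D^2)$.

(iii) Take $g=1$, $M=2$ and $D=\lfloor\theta\sqrt{hB}\rfloor$ for a small absolute constant $\theta>0$. Since $S=\Theta(D)$ and $h\le B+1$, we have $B\ge8S$ and
$$(h-1)\lfloor B/(2S)\rfloor\ge hB/(8S)\ge25D.$$
Hence $k>2^D/(20B)=2^{\Omega(\sqrt{hB})}$. □

Theorems 7(i) and 10(i) give the tight bound $(1/\varepsilon)^{\Theta(h)}$ against $OPT_h$, for small $\varepsilon$ and $h_0\le h\le\varepsilon^{-1/2}$. Theorems 7(iii) and 10(iii), with $\varepsilon=1/(B+1)$, give the tight bound $2^{\Theta(\sqrt{hB})}$ against $OPT^r_h$ for sizes that are multiples of $1/B$, when $B$ is large and $2\le h\le B$. Letting $\varepsilon\to0$ in Theorem 10 shows that for $b=1$ and arbitrary sizes, no bounded space on-line algorithm attains ratio 1 against $OPT_{h_0}$ or $OPT^r_2$.
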